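\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{\Large\bf A short proof of unique solvability for a class of differential
quasivariational inequalities with an application to viscoelastic contact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}: This paper gives a short, self-contained proof of the
theorem of Chu, Chen, Huang and Xiao on the unique solvability of a system that
couples a differential equation, a quasivariational inequality with memory and a
parabolic variational inequality. One lemma, proved by separating a point from a
convex set in $\mathbb{R}^n$, solves both inequalities. One contraction then
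solves the coupled system. No existence theorem for variational inequalities is
quoted, and several of the original hypotheses are not needed. A contact problem
with long memory, damage and wear illustrates the result.

\section{Introduction}

Let $V$, $W$ and $Y$ be real separable reflexive Banach spaces, and write
$\langle\cdot,\cdot\rangle$ for the pairing of $V^*$ with $V$. Let $Y$ be
continuously embedded in a separable Hilbert space $Y_1$, whose inner product and
norm are $(\cdot,\cdot)$ and $|\cdot|$. Fix nonempty closed convex sets
$K_V\subset V$, $K_Y\subset Y$ and an interval $I=[0,T]$. We consider the
following differential quasivariational inequalities (DQVIs): find $u:I\to V$,
$w:I\to W$ and $\zeta:I\to K_Y$ such that $\dot u(t)\in K_V$ and
\begin{equation}\label{P}
\left\{\begin{array}{l}
\dot w(t)=F(t,w(t),\dot u(t)),\\[3pt]
\big\langle A(t,u(t))+\int_0^tB(t-s,u(s),\zeta(s))\,ds+C(t,\dot u(t)),
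 v-\dot u(t)\big\rangle\\[3pt]
\quad{}+j(w(t),\dot u(t),v)-j(w(t),\dot u(t),\dot u(t))
 \ge\langle f(t),v-\dot u(t)\rangle,\quad\forall v\in K_V,\\[3pt]
(\dot\zeta(t),\eta-\zeta(t))+a(\zeta(t),\eta-\zeta(t))
 \ge(\phi(t,u(t),\zeta(t)),\eta-\zeta(t)),\quad\forall\eta\in K_Y,\\[3pt]
u(0)=u_0,\quad w(0)=w_0,\quad\zeta(0)=\zeta_0.
\end{array}\right.
\end{equation}
The inequality containing the weak derivative $\dot\zeta$ is required for a.e.\
$t\in I$, and the other relations for every $t\in I$. In contact mechanics, $u$,
$w$ and $\zeta$ are the displacement, the wear and the damage.

Differential variational inequalities were studied systematically in finite
dimensions by Pang and Stewart \cite{PS}, and history-dependent quasivariational
inequalities by Sofonea and Matei \cite{SM}. Chen et al.\ \cite{CHLZ} treated a
three-field system for elastic contact with damage and wear. Chu et al.\
\cite{CCHX} then introduced \eqref{P} for viscoelastic materials. Their main
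result, \cite[Theorem 3.1]{CCHX}, is its unique solvability. The proof nests three
fixed point arguments, for $\dot u$, $w$ and $\zeta$, and passes from each level
to the next by Gronwall estimates. It also quotes one existence theorem for
elliptic quasivariational inequalities \cite{LS} and another for parabolic
variational inequalities \cite{HM}. Recently, Li et al.\ \cite{LTWY} used a
similar nested scheme for a related system with wear diffusion, under a smallness
condition involving $T$. The closest precedents for our contraction step concern
other problems. Mig\'orski \cite[Theorem 5]{Mig} solved two coupled evolution
inclusions by one fixed point in a product $L^2$ space, starting from a
surjectivity theorem for multivalued maps. Szafraniec \cite[Proposition 2.2]{Sz}
combined a stationary solution map with a weighted norm for a single
history-dependent inequality in a Hilbert space.

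Our aim is to prove the theorem of \cite{CCHX} with fewer steps and less
machinery. There are two simplifications. First, each of the two inequalities is
governed by a function $g$ with $g(y,z)+g(z,y)\le-m\|y-z\|^2$, so one elementary
lemma replaces both quoted existence theorems. In particular, the dependence of
$j$ on $\dot u$ needs no iteration. Second, we update $u$, $w$ and $\zeta$
simultaneously in $L^2$ with the weight $e^{-\beta t}$ of Bielecki \cite{Bie}.
Integration in time gains a factor $\beta^{-1}$ and the parabolic inequality gains
$\beta^{-1/2}$, so the update is a contraction for large $\beta$. This replaces the
three fixed point arguments and the Gronwall estimates. Beyond the calculus of
vector-valued functions, the proof uses only separation of convex sets, weak
compactness and the contraction principle. The individual devices are classical
and are credited where they appear.

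Section 2 contains the lemma just mentioned. The theorem is proved in Section 3.
Section 4, which is not needed for the proof, applies it to a contact problem.

\section{Preliminaries}

For a Banach space $E$, a function $h\in L^2(I;E)$ and $\beta>0$, put
\[
\|h\|_\beta=\Big(\int_0^Te^{-2\beta t}\|h(t)\|_E^2\,dt\Big)^{1/2},\qquad
(Jh)(t)=\int_0^th(s)\,ds.
\]
This norm is equivalent to the usual one. We write $\|h\|_{\beta,E}$ when the
space must be specified. Since
$e^{-\beta t}(Jh)(t)=\int_0^te^{-\beta(t-s)}e^{-\beta s}h(s)\,ds$, Young's
convolution inequality gives
\begin{equation}\label{J}
\|Jh\|_\beta\le\beta^{-1}\|h\|_\beta.
\end{equation}

The next lemma is a variant of the results of Debrunner and Flor \cite{DF} and of
Blum and Oettli \cite{BO}. Its separation step goes back to Fan, Glicksberg and
Hoffman \cite{FGH}. See also \cite{Liu} for a Hahn--Banach approach to monotone
variational inequalities.

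\begin{lemma}\label{key}
Let $D$ be a nonempty convex subset of a reflexive Banach space $E$. Let
$g:D\times E\to\mathbb{R}$ be convex and lower semicontinuous in its second
variable, and suppose that, for some $m>0$,
\begin{equation}\label{mon}
g(y,z)+g(z,y)\le-m\|y-z\|_E^2,\quad\forall y,z\in D.
\end{equation}
Then there is $x\in\overline D$ such that $g(y,x)\le0$ for all $y\in D$.
\end{lemma}

\begin{proof}
Set $h(y,z)=g(y,z)+\frac m2\|z-y\|_E^2$, so that $h(y,z)+h(z,y)\le0$ on
$D\times D$. The sets
\[
\{x\in\overline D: h(y,x)\le\delta\},\qquad y\in D,\ \delta>0,
\]
are closed and convex. They are bounded because $g(y,\cdot)$ has a continuous
affine minorant, so they are weakly compact. A common point of all of them proves
the lemma. It therefore suffices to find, for given $y_1,\dots,y_n\in D$ and
$\delta>0$, a point $x\in D$ with $h(y_i,x)\le\delta$ for all $i$.

If there is none, then the origin lies outside the convex set
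\[
M=\{r\in\mathbb{R}^n:\text{ there is }x\in D\text{ with }
r_i\ge h(y_i,x)-\delta\text{ for all }i\}.
\]
Choose $\theta\in\mathbb{R}^n\setminus\{0\}$ with $\theta\cdot r\ge0$ on $M$. Since
$M+[0,\infty)^n\subset M$, all $\theta_i$ are nonnegative, and we may assume
$\sum_i\theta_i=1$. For $x=\sum_k\theta_ky_k\in D$ we obtain the contradiction
\[
\delta\le\sum_i\theta_ih(y_i,x)\le\sum_{i,k}\theta_i\theta_kh(y_i,y_k)
=\frac12\sum_{i,k}\theta_i\theta_k\big(h(y_i,y_k)+h(y_k,y_i)\big)\le0.\qedhere
\]
\end{proof}

\section{Unique solvability of DQVIs \eqref{P}}

Throughout this section, $f\in C(I;V^*)$, $u_0\in V$, $w_0\in W$ and
$\zeta_0\in K_Y$. In the following hypotheses, each inequality holds for all values
of its arguments.
\begin{itemize}
\item[H(A):] $A:I\times V\to V^*$ is continuous in $t$, and
$\|A(t,u_1)-A(t,u_2)\|_{V^*}\le L_A\|u_1-u_2\|_V$.
\item[H(B):] $B:I\times V\times Y\to V^*$ is continuous in $t$, and
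\[
\|B(t,u_1,\zeta_1)-B(t,u_2,\zeta_2)\|_{V^*}
\le L_B(\|u_1-u_2\|_V+\|\zeta_1-\zeta_2\|_Y).
\]
\item[H(C):] $C:I\times V\to V^*$ is continuous in each variable, and
\[
\langle C(t,v_1)-C(t,v_2),v_1-v_2\rangle\ge m_C\|v_1-v_2\|_V^2.
\]
\item[H(j):] $j:W\times V\times V\to\mathbb{R}$ is convex and lower semicontinuous
in its last variable, and, with $\alpha_0,\alpha_1\ge0$,
\begin{align*}
&j(w_1,u_1,v_2)-j(w_1,u_1,v_1)+j(w_2,u_2,v_1)-j(w_2,u_2,v_2)\\
&\qquad\le(\alpha_0\|w_1-w_2\|_W+\alpha_1\|u_1-u_2\|_V)\|v_1-v_2\|_V.
\end{align*}
\item[H(F):] $F:I\times W\times V\to W$ is continuous in $t$, and
\[
\|F(t,w_1,v_1)-F(t,w_2,v_2)\|_W\le L_F(\|w_1-w_2\|_W+\|v_1-v_2\|_V).
\]
\item[H($\phi$):] $\phi:I\times V\times Y\to Y_1$ is measurable in $t$,
$\phi(\cdot,0,0)\in L^2(I;Y_1)$, and
\[
|\phi(t,u_1,\zeta_1)-\phi(t,u_2,\zeta_2)|
\le L_\phi(\|u_1-u_2\|_V+\|\zeta_1-\zeta_2\|_Y).
\]
\item[H(a):] $a$ is a continuous symmetric bilinear form on $Y$, and
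$a(\eta,\eta)+a_1|\eta|^2\ge a_2\|\eta\|_Y^2$ with $a_1\in\mathbb{R}$, $a_2>0$.
\end{itemize}

\begin{theorem}\label{main}
Under the above hypotheses, if $m_C>\alpha_1$, then \eqref{P} has exactly one
solution with
\[
\zeta\in H^1(I;Y_1)\cap L^2(I;Y),\qquad u\in C^1(I;V),\quad\dot u\in C(I;K_V),
\qquad w\in C^1(I;W).
\]
\end{theorem}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 3.1]{CCHX}. That theorem also assumes
compact embeddings, a growth bound on $B$, Lipschitz continuity of $C$ in both
variables, and Lipschitz continuity of $\phi$ in $\zeta$ for the norm of $Y_1$. The
conditions on $f$ and $\zeta_0$ appear there in the lemmas, and the measurability
of $\phi$ is used tacitly.

The conclusion is written in \cite{CCHX} as $u\in C^1(I;K_V)$. As the proof of
\cite[Lemma 3.2]{CCHX} shows, this stands for $\dot u\in C(I;K_V)$. The constraint
cannot be placed on $u$ itself. For example, let $V=\mathbb{R}$, $K_V=[0,1]$,
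$A=B=0$, $j=0$, $C(t,v)=v$ and $f=u_0=1$. Then the test value $v=1$ forces
$u(t)=1+t$.
\end{remark}

Put $m=m_C-\alpha_1>0$. Replacing $a(\zeta,\eta)$ by
$a(\zeta,\eta)+a_1\cdot(\zeta,\eta)$ and $\phi(t,u,\zeta)$ by
$\phi(t,u,\zeta)+a_1\zeta$ leaves \eqref{P} unchanged and preserves H($\phi$) with
another constant. So we assume from now on that $a_1=0$. We first solve the two
inequalities separately, with their data frozen.

\begin{problem}\label{p1}
Given $(t,w,\xi)\in I\times W\times V^*$, find $q\in K_V$ such that
\begin{equation}\label{ell}
\langle C(t,q)-\xi,v-q\rangle+j(w,q,v)-j(w,q,q)\ge0,\quad\forall v\in K_V.
\end{equation}
\end{problem}

\begin{lemma}\label{l1}
Problem \ref{p1} has a unique solution $q=R(t,w,\xi)$. The map $R$ is continuous,
and $q_i=R(t_i,w_i,\xi_i)$, $i=1,2$, satisfy
\begin{equation}\label{R}
m\|q_1-q_2\|_V\le\|\xi_1-\xi_2\|_{V^*}+\alpha_0\|w_1-w_2\|_W
+\|C(t_1,q_2)-C(t_2,q_2)\|_{V^*}.
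\end{equation}
\end{lemma}

\begin{proof}
By H(C) and H(j), the function
\[
g(y,z)=\langle C(t,y)-\xi,z-y\rangle+j(w,y,z)-j(w,y,y)
\]
satisfies \eqref{mon} on $D=K_V$. Lemma \ref{key} gives $q\in K_V$ with
$g(y,q)\le0$ for all $y\in K_V$. Following Minty \cite{Min}, take $y=q+s(v-q)$ with
$v\in K_V$ and $0<s<1$. From $0=g(y,y)\le(1-s)g(y,q)+sg(y,v)$ we get $g(y,v)\ge0$.
Hence, by H(j),
\[
0\le g(y,v)-g(y,q)
\le\langle C(t,y)-\xi,v-q\rangle+j(w,q,v)-j(w,q,q)+\alpha_1s\|v-q\|_V^2.
\]
Letting $s\to0$ gives \eqref{ell}.

Now let $q_i$ be any solution for the data $(t_i,w_i,\xi_i)$. Testing each
inequality with the other solution, adding, and using H(j), we find
\[
\langle C(t_1,q_1)-C(t_2,q_2),q_1-q_2\rangle
\le\big(\|\xi_1-\xi_2\|_{V^*}+\alpha_0\|w_1-w_2\|_W+\alpha_1\|q_1-q_2\|_V\big)
\|q_1-q_2\|_V.
\]
With H(C) this yields \eqref{R}, and thus uniqueness. Continuity follows from
\eqref{R} by fixing $(t_2,w_2,\xi_2)$.
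\end{proof}

\begin{problem}\label{p2}
Given $\lambda\in L^2(I;Y_1)$, find $\zeta:I\to K_Y$ in
$H^1(I;Y_1)\cap L^2(I;Y)$ such that $\zeta(0)=\zeta_0$ and, for a.e.\ $t\in I$,
\begin{equation}\label{par}
(\dot\zeta(t)-\lambda(t),\eta-\zeta(t))+a(\zeta(t),\eta-\zeta(t))\ge0,
\quad\forall\eta\in K_Y.
\end{equation}
\end{problem}

To apply Lemma \ref{key} we put the time derivative on the test function, and we
recover regularity by exponential averaging in time. Both ideas come from the
classical theory of parabolic inequalities \cite{LSt,Bre}.

\begin{lemma}\label{l2}
Problem \ref{p2} has a unique solution $\zeta=S\lambda$, and for every $\beta>0$,
\begin{equation}\label{S}
\|S\lambda_1-S\lambda_2\|_{\beta,Y}
\le\frac1{2\sqrt{a_2\beta}}\,\|\lambda_1-\lambda_2\|_{\beta,Y_1}.
\end{equation}
\end{lemma}

\begin{proof}
In $E=L^2(I;Y)$ consider the closed convex set
$\mathcal K=\{z\in E:z(t)\in K_Y\text{ a.e.}\}$ and its convex subset
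$D=\{y\in\mathcal K\cap H^1(I;Y_1):y(0)=\zeta_0\}$, which contains the constant
$\zeta_0$. Define
\[
g(y,z)=\int_0^T\big[(\dot y-\lambda,z-y)+a(y,z-y)\big]\,dt .
\]
For $y,z\in D$ we have
$g(y,z)+g(z,y)\le-\frac12|y(T)-z(T)|^2-a_2\|y-z\|_E^2$. So Lemma \ref{key} gives
$\zeta\in\mathcal K$ with
\begin{equation}\label{weak}
g(y,\zeta)\le0,\quad\forall y\in D.
\end{equation}

We show that $\zeta\in D$. Extend any $z\in\mathcal K$ by $\zeta_0$ to $t<0$, and
put $z_\epsilon(t)=\epsilon^{-1}\int_{-\infty}^te^{-(t-s)/\epsilon}z(s)\,ds$ for
$\epsilon>0$. This is an average of points of $K_Y$, so $z_\epsilon(t)\in K_Y$ for
every $t\in I$. Differentiation and the continuity of translations in $L^2$ give
\begin{equation}\label{av}
z_\epsilon\in D\cap H^1(I;Y),\qquad z-z_\epsilon=\epsilon\dot z_\epsilon,\qquad
z_\epsilon\to z\ \text{ in }E\text{ as }\epsilon\to0.
\end{equation}
Take $y=\zeta_\epsilon$ in \eqref{weak} and divide by $\epsilon$. As $a$ is
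symmetric, the result is
\[
\int_0^T|\dot\zeta_\epsilon|^2\,dt+\frac12a(\zeta_\epsilon(T),\zeta_\epsilon(T))
\le\frac12a(\zeta_0,\zeta_0)+\int_0^T(\lambda,\dot\zeta_\epsilon)\,dt.
\]
Thus $\dot\zeta_\epsilon$ is bounded in $L^2(I;Y_1)$. Consequently
$\zeta_\epsilon\rightharpoonup\zeta$ in $H^1(I;Y_1)$, and $\zeta\in D$.

Next, for $z\in D$ take $y=\zeta+s(z-\zeta)$ in \eqref{weak}, divide by $-s$ and
let $s\downarrow0$. This gives $g(\zeta,z)\ge0$, which extends to all
$z\in\mathcal K$ by \eqref{av}. Choose $z$ equal to $\eta\in K_Y$ on an arbitrary
measurable subset of $I$ and equal to $\zeta$ elsewhere. We obtain \eqref{par}
a.e.\ for this $\eta$. Since $K_Y$ is separable, one null set serves for all
$\eta$.

The constraint holds at every time. Indeed, \eqref{av} and \eqref{par} with
$\eta=\zeta_\epsilon(t)$ give
$a(\zeta_\epsilon,\dot\zeta_\epsilon)\le a(\zeta,\dot\zeta_\epsilon)
\le(\lambda-\dot\zeta,\dot\zeta_\epsilon)$ a.e. Integration over $[0,t]$ shows that
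the points $\zeta_\epsilon(t)\in K_Y$ are bounded in $Y$. They have a weak cluster
point in $K_Y$, and it equals $\zeta(t)$ because
$\zeta_\epsilon(t)\rightharpoonup\zeta(t)$ in $Y_1$.

Finally, let $\zeta_i$ be any solution for $\lambda_i$, and put
$d=\zeta_1-\zeta_2$. Testing each inequality with the other solution gives
\[
\frac12\frac{\mathrm d}{\mathrm dt}|d|^2+a_2\|d\|_Y^2\le(\lambda_1-\lambda_2,d)
\le\beta|d|^2+\frac1{4\beta}|\lambda_1-\lambda_2|^2 .
\]
Multiply by $e^{-2\beta t}$ and integrate, using $d(0)=0$. This proves \eqref{S}
and uniqueness.
\end{proof}

It remains to couple the two solution maps.

\begin{proof}[Proof of Theorem \ref{main}]
Give $Z=V\times W\times Y$ the sum norm. For $x=(u,w,\zeta)\in L^2(I;Z)$ define
\begin{align*}
q_x(t)&=R\Big(t,\,w(t),\,f(t)-A(t,u(t))-\int_0^tB(t-s,u(s),\zeta(s))\,ds\Big),\\
\Lambda x&=\big(u_0+Jq_x,\ \ w_0+JF(\cdot,w,q_x),\ \ S\phi(\cdot,u,\zeta)\big).
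\end{align*}
The maps $A$, $B$, $F$ and $R$ are jointly continuous and grow at most linearly,
uniformly in $t\in I$. By dominated convergence, the memory integral is therefore
continuous in $t$. It follows that $q_x$ and $F(\cdot,w,q_x)$ are square
integrable, and so is $\phi(\cdot,u,\zeta)$ by H($\phi$). Hence $\Lambda$ maps
$L^2(I;Z)$ into itself.

If $x=\Lambda x$, then $u$ and $w$ are continuous, and hence so are $q_x$ and
$F(\cdot,w,q_x)$. Thus $u$ and $w$ are of class $C^1$, with
$\dot u=q_x\in C(I;K_V)$. By the definitions of $R$ and $S$, the triple $x$ solves
\eqref{P} and has the stated regularity. Conversely, every such solution is a fixed
point of $\Lambda$, by the uniqueness in Lemmas \ref{l1} and \ref{l2}.

Let $x_1,x_2\in L^2(I;Z)$ and $\beta\ge1$. By \eqref{R}, H(A) and H(B),
\[
m\|q_{x_1}(t)-q_{x_2}(t)\|_V\le(\alpha_0+L_A)\|x_1(t)-x_2(t)\|_Z
+L_B\int_0^t\|x_1(s)-x_2(s)\|_Z\,ds.
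\]
So \eqref{J} gives $\|q_{x_1}-q_{x_2}\|_\beta\le L\|x_1-x_2\|_\beta$ with
$L=(\alpha_0+L_A+L_B)/m$. Applying \eqref{J} to the first two components of
$\Lambda$ and \eqref{S} to the third, we conclude that
\[
\|\Lambda x_1-\Lambda x_2\|_\beta\le
\Big(\frac{L+L_F(1+L)}{\beta}+\frac{L_\phi}{2\sqrt{a_2\beta}}\Big)
\|x_1-x_2\|_\beta .
\]
For large $\beta$ the factor is less than $1$, and $\Lambda$ has exactly one fixed
point.
\end{proof}

\begin{remark}
It matters that the left side of \eqref{S} carries the norm of $Y$, because H(B)
controls the memory term only through that norm. In \cite[Remark 3.1]{CCHX} this
term is bounded by $\|\zeta_1-\zeta_2\|_{L^2(I;Y_1)}$, which H(B) alone does not
justify. The proof above does not need that bound.
\end{remark}

\section{An application to viscoelastic contact with long memory, damage and wear}

We illustrate the theorem with the contact model of \cite[Section 4]{CCHX}, in the
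case of a homogeneous body and a fixed unit sliding direction $\bm n^*$. The body
occupies a bounded Lipschitz domain $\Omega$ in $\mathbb{R}^2$ or $\mathbb{R}^3$.
It is clamped on a boundary part $\Gamma_1$ of positive measure and meets the
foundation on a disjoint part $\Gamma_3$. We write $\bm\varepsilon(\bm v)$ for the
linearized strain, and $v_\nu$, $\bm v_\tau$ for the normal and tangential traces.

Let $V$ be the space of $H^1$ vector fields vanishing on $\Gamma_1$, normed by
$\|\bm\varepsilon(\bm v)\|_{L^2}$ in view of Korn's inequality. Let $c_0$ be the
norm of the trace map from $V$ to $L^2$ on $\Gamma_3$. Put $W=L^2(\Gamma_3)$,
$Y=H^1(\Omega)$, $Y_1=L^2(\Omega)$ and, for a constant $g_0\ge0$,
\[
K_V=\{\bm v\in V:v_\nu\le g_0\text{ a.e.\ on }\Gamma_3\},\qquad
K_Y=\{\eta\in Y:0\le\eta\le1\text{ a.e.\ in }\Omega\}.
\]
The weak form of the model reads as follows.

\begin{problem}\label{p3}
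Given $f\in C(I;V^*)$, $\bm u_0\in V$, $w_0=0$ and $\zeta_0\in K_Y$, solve
\eqref{P} with
\begin{gather*}
\langle A(t,\bm u),\bm v\rangle=\int_\Omega\mathcal A(t,\bm\varepsilon(\bm u))
 \cdot\bm\varepsilon(\bm v)\,dx,\qquad
\langle B(t,\bm u,\zeta),\bm v\rangle=\int_\Omega
 \mathcal B(t,\bm\varepsilon(\bm u),\zeta)\cdot\bm\varepsilon(\bm v)\,dx,\\
\langle C(t,\bm u),\bm v\rangle=\int_\Omega\mathcal C(t,\bm\varepsilon(\bm u))
 \cdot\bm\varepsilon(\bm v)\,dx,\qquad
j(w,\bm u,\bm v)=\int_{\Gamma_3}p(w,u_\nu)(v_\nu+\mu\,\bm n^*\cdot\bm v_\tau)
 \,d\Gamma,\\
F(t,w,\bm v)=\alpha(t)p(w,v_\nu),\qquad
\phi(t,\bm u,\zeta)=\psi(t,\bm\varepsilon(\bm u),\zeta),\qquad
a(\zeta,\eta)=\kappa\int_\Omega\nabla\zeta\cdot\nabla\eta\,dx.
\end{gather*}
\end{problem}

We assume that the material laws $\mathcal A,\mathcal B,\mathcal C$ and the damage
source $\psi$ are continuous in $t$ and Lipschitz in the other variables, uniformly
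in $t$, and that $\mathcal C(t,\cdot)$ is strongly monotone with constant
$m_{\mathcal C}$. We also assume that $p:\mathbb{R}^2\to[0,\infty)$ is
$L_p$-Lipschitz in each variable, $\mu\in L^\infty(\Gamma_3)$,
$\alpha\in C(I;L^\infty(\Gamma_3))$ and $\kappa>0$.

\begin{theorem}
If $m_{\mathcal C}>c_0^2L_p(1+\|\mu\|_{L^\infty})$, then Problem \ref{p3} has
exactly one solution with the regularity stated in Theorem \ref{main}.
\end{theorem}

\begin{proof}
The inequalities in H(A), H(B), H(C), H(F) and H($\phi$) follow by integrating the
pointwise ones, with $m_C=m_{\mathcal C}$. Continuity in $t$ follows by dominated
convergence. H(a) holds with $a_1=a_2=\kappa$. The functional $j$ is linear and
continuous in its last variable. With $\bm e=\bm v_2-\bm v_1$, the left side in
H(j) equals
\[
\int_{\Gamma_3}\big(p(w_1,u_{1\nu})-p(w_2,u_{2\nu})\big)
(e_\nu+\mu\,\bm n^*\cdot\bm e_\tau)\,d\Gamma .
\]
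By the Cauchy--Schwarz and trace inequalities, H(j) holds with
$\alpha_0=c_0L_p(1+\|\mu\|_{L^\infty})$ and $\alpha_1=c_0\alpha_0<m_C$. Hence
Theorem \ref{main} applies.
\end{proof}

\end{document}
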